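# Exact Recovery in Maximum Entropy Inverse Reinforcement Learning for Mean-Field Games with Generic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum causal entropy inverse reinforcement learning for stationary mean-field games selects the most random policy that reproduces an expert's population and $k$ long-run feature averages. The selected policy is known to form an equilibrium. We ask whether there is more than one policy to select from.

Consider a finite average-reward game with $n$ states, a unichain Lipschitz kernel satisfying a regularity condition, and features that are $\gamma$-Hölder in the population. If $\gamma>1-1/n$, then for almost every constant perturbation of the features the expert's occupation measure is the only feasible point. This holds simultaneously for every nonzero reward vector and every unregularised equilibrium, however small $k$ is. With sufficiently many actions, the statement fails at $\gamma=1-1/n$. We also prove an error bound and a convergence rate for dual gradient descent that are uniform over rewards and equilibria. Finally, we extend exact recovery to compact state and action spaces, for population-independent kernels and Lipschitz interactions of finite rank.

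## 1 Introduction

In a stationary mean-field game (MFG), each agent optimises against a fixed population distribution, and the resulting behaviour must reproduce that distribution (Huang et al., 2006; Lasry and Lions, 2007). Inverse reinforcement learning (IRL) starts from observed equilibrium behaviour when the reward is unknown. If the reward is linear in known features, matching the expert's feature averages is enough to match the expert's value (Abbeel and Ng, 2004). Maximum causal entropy is then used to choose among the matching policies (Ziebart et al., 2010).

Anahtarcı et al. (2024) developed this method for discounted MFGs. Alkır and Saldı (2025) and Alkır et al. (2026) treated the average reward, and we work in their setting. Their program matches the expert's population $\mu_E$ and feature averages, and its solution $\pi^*$ forms an equilibrium with $\mu_E$. They do not claim that $\pi^*$ is the expert's policy. A count of equations suggests that it should not be, since there are $n|\mathcal A|$ unknowns and at most $2n+k$ equality constraints.

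Other work does not settle the question. Ho and Ermon (2016) obtain exact imitation from an unrestricted reward class and point out that linear classes need not give it. Ramponi et al. (2023) bound the exploitability of mean-field imitation. Cao et al. (2021) and, for MFGs, Liao et al. (2026) identify rewards from a known entropy-regularised policy. We ask whether the statistics of an unregularised equilibrium identify the policy, in which case the entropy has nothing to decide.

For one agent in a finite model, generic identification is an elementary fact about general position. In an MFG the population adjusts to make agents indifferent, so ties between actions survive perturbation. The direction of the reward vector can create $k-1$ ties, and the population can create $n-1$ more. We show that each degree of freedom that creates a tie comes with an observed statistic that resolves one. Ambiguity therefore needs one further coincidence.

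Counting dimensions after perturbing payoffs goes back to Harsanyi (1973). Generic uniqueness of optimal invariant measures is due to Mañé (1996), and Guo and McGoff (2026) prove it for a scalar objective under fixed linear constraints. Bernard and Contreras (2008) bound the dimension of the set of optimal measures simultaneously over a finite-dimensional family of objectives. On infinite spaces, the single-agent form of our question is essentially the theorem of Ewald, Larman and Rogers (1970) on segments in convex surfaces, which Fu, Pokorný and Rataj (2017) sharpened. In our problem the objective and the constraints also depend on the solution, and we assume no monotonicity or potential structure.

### 1.1 Contributions

(i) **Exact recovery.** For finite games with a regular unichain Lipschitz kernel and Hölder exponent $\gamma>1-1/n$, generic features leave only the expert's occupation measure feasible (Theorem 5). One closed null set of features is excluded for all nonzero rewards and all equilibria together.

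(ii) **Stability.** For the same features, the distance to the expert is at most a constant times the constraint residual (Theorem 6). Dual gradient descent therefore converges to the expert even when the dual has no minimiser (Corollary 7).

(iii) **Sharpness.** For any $\gamma\in(0,1]$, the feasible sets of such games generically have dimension at most $\lfloor (n-1)(1-\gamma)/\gamma\rfloor$. With enough actions, there are games that attain this bound on an open set of perturbations (Theorem 8). Regularity cannot be dropped, and all $n-1$ population statistics may be needed (Proposition 9).

(iv) **Compact spaces.** For population-independent kernels and Lipschitz interactions of finite rank, finitely many averages generically determine the whole equilibrium occupation measure (Theorem 11).

### 1.2 Organisation

Section 2 sets up the problem and Section 3 introduces regular kernels. Sections 4, 5 and 6 treat exact recovery, sharpness and compact spaces. Section 7 works through a malware model, and Section 8 concludes.

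## 2 Preliminaries

Norms $|\cdot|$ are Euclidean, and $\dim_H$ is Hausdorff dimension. We use the following standard facts (Mattila, 1995). Dimension is stable under countable unions. Locally Lipschitz maps do not increase it, and $\gamma$-Hölder maps multiply it by at most $1/\gamma$. Also $\dim_H(Y\times[0,1]^q)=\dim_HY+q$ for nonempty $Y$.

### 2.1 Mean-Field Games

Let $\mathcal X$ and $\mathcal A$ be finite, with $n=|\mathcal X|\ge2$ and $D=n|\mathcal A|$. The game has kernel $p(\cdot\mid x,a,\mu)$ and reward $r(x,a,\mu)$, where $\mu\in\mathcal P(\mathcal X)$. For a stationary policy $\pi$, put $(\mu\otimes\pi)(x,a)=\mu(x)\pi(a\mid x)$. For $\nu\in\mathbb R^D$, put

$$
(M\nu)(x)=\sum_a\nu(x,a),\qquad (P_\mu\nu)(y)=\sum_{x,a}p(y\mid x,a,\mu)\,\nu(x,a).
$$

Let $\Lambda(\pi)=\{\mu:P_\mu(\mu\otimes\pi)=\mu\}$. Let $\Phi(\mu)$ be the set of policies that maximise the long-run average reward when the mean-field term is frozen at $\mu$.

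**Definition 1.** A pair $(\pi_E,\mu_E)$ is a *mean-field equilibrium* (MFE) if $\pi_E\in\Phi(\mu_E)$ and $\mu_E\in\Lambda(\pi_E)$. Its occupation measure is $\nu_E=\mu_E\otimes\pi_E$.

**Assumption 1 (Dynamics).** The kernel is Lipschitz in $\mu$. For each policy and each frozen $\mu$, the state chain has exactly one invariant distribution.

### 2.2 Inverse Reinforcement Learning

Fix a continuous feature map $f:\mathcal X\times\mathcal A\times\mathcal P(\mathcal X)\to\mathbb R^k$. For $G\in\mathbb R^{k\times D}$, define

$$
f_G(x,a,\mu)=f(x,a,\mu)+G(x,a).
$$

Let $F_\mu$ be the $k\times D$ matrix with columns $f(x,a,\mu)$, and put $F^G_\mu=F_\mu+G$.

**Assumption 2 (Linear reward).** The expert plays an MFE for the reward $\langle\theta,f_G\rangle$, where $\theta\in\mathbb R^k\setminus\{0\}$ is unknown.

Thus $G$ is part of the game, and the expert and the learner share the features $f_G$. Both assumptions remain in force through Section 5.

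The problem $(\mathrm{OPT})_1$ maximises causal entropy over policies that keep $\mu_E$ invariant and match the expert's feature averages. Alkır and Saldı (2025) show that the substitution $\nu=\mu_E\otimes\pi$ turns it into

$$
(\mathrm{OPT})_2\qquad \max_{\nu\in\mathcal F}\ -\sum_{x,a}\nu(x,a)\log\frac{\nu(x,a)}{\mu_E(x)},
$$

where

$$
\mathcal F=\{\nu\ge0:\ M\nu=P_{\mu_E}\nu=\mu_E,\ \ F^G_{\mu_E}\nu=F^G_{\mu_E}\nu_E\}.
$$

If $\mathcal F=\{\nu_E\}$, then $\pi^*(\cdot\mid x)=\pi_E(\cdot\mid x)$ whenever $\mu_E(x)>0$.

### 2.3 Optimal Actions

Call $S\subset\mathcal X\times\mathcal A$ *complete* if it contains at least one action for each state. Put $m_S=|S|-n$, and let $\mathbb R^S$ be the space of vectors that vanish outside $S$. Define

$$
T_S(\mu)=\{\delta\in\mathbb R^S:M\delta=P_\mu\delta,\ \mathbf 1\cdot\delta=0\},
$$

$$
N_S(\mu)=\{\delta\in\mathbb R^S:M\delta=P_\mu\delta=0\}.
$$

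Directions in $T_S(\mu)$ preserve invariance under the frozen kernel. Those in the subspace $N_S(\mu)$ also preserve the population.

Given $r\in\mathbb R^D$ and $\mu$, a *gap vector* is a nonnegative vector of the form

$$
c=\rho\mathbf 1+(M-P_\mu)^{\top}v-r,\qquad \rho\in\mathbb R,\quad v\in\mathbb R^{\mathcal X},
\tag{1}
$$

whose zero set is complete.

**Lemma 1 (Gap vectors).**

(a) If $S$ is complete, then $\dim T_S(\mu)=m_S$.

(b) A gap vector exists with $|\rho|+|v|\le C|r|$, where $C$ does not depend on $r$ or $\mu$.

(c) Let $c$ be a gap vector and let $\mu\in\Lambda(\pi)$. Then $\pi$ is optimal for $r$ at $\mu$ if and only if $c\cdot(\mu\otimes\pi)=0$.

*Proof.* Adding a constant to $v$ does not change (1), so take $\sum_xv(x)=0$. Let $Q$ be the transition matrix of a deterministic policy at $\mu$. Since $Q$ is unichain, the map

$$
(\rho,v)\mapsto\rho\mathbf 1+(I-Q)v
\tag{2}
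$$

is a bijection onto $\mathbb R^{\mathcal X}$. By compactness, its inverse is bounded uniformly in the policy and in $\mu$.

The orthogonal complement of $T_S(\mu)$ in $\mathbb R^S$ consists of the restrictions to $S$ of $\rho\mathbf 1+(M-P_\mu)^\top v$. Since $S$ contains a deterministic policy, this complement has dimension $n$. This proves (a).

The existence of a gap vector is the solvability of the unichain optimality equation (Puterman, 1994, Section 8.4). Applying (2) to a policy in its zero set gives the bound in (b).

A policy with invariant state–action distribution $\nu$ earns $r\cdot\nu=\rho-c\cdot\nu$. Any policy supported in the zero set of $c$ earns $\rho$. This proves (c). ∎

## 3 Regular Kernels

For complete $S$, consider the signed solutions of the stationarity equation,

$$
\Sigma_S=\{\nu\in\mathbb R^S:\ M\nu\in\mathcal P(\mathcal X),\ P_{M\nu}\,\nu=M\nu\}.
$$

The policies supported in $S$ form a set of dimension $m_S$. Regularity asks that the stationary solutions have no more freedom than this.

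**Definition 2.** The kernel $p$ is *regular* if, for every complete $S$, each nonnegative point of $\Sigma_S$ has a neighbourhood in $\Sigma_S$ of Hausdorff dimension at most $m_S$.

**Lemma 2 (Examples of regular kernels).** A kernel is regular in each of the following cases.

(a) It does not depend on $\mu$.

(b) For each $\pi$ and each $\mu_0\in\Lambda(\pi)$, there is $c_0>0$ such that $\Gamma_\pi(\mu)=\mu-P_\mu(\mu\otimes\pi)$ satisfies $|\Gamma_\pi(\mu)-\Gamma_\pi(\mu')|\ge c_0|\mu-\mu'|$ near $\mu_0$.

(c) It equals $(1-\varepsilon)p+\varepsilon\lambda$, where $p$ is any Lipschitz kernel, $\varepsilon\in(0,1)$, and $\lambda\in\mathcal P(\mathcal X)$ lies outside a null set depending on $p$ and $\varepsilon$.

Case (b) covers contractive population dynamics. It also covers $C^1$ dynamics whose linearisations at fixed points do not have the eigenvalue $1$.

*Proof.* For (b), write a nonnegative point of $\Sigma_S$ as $\mu_0\otimes\pi$ with $\pi$ supported in $S$. A nearby point of $\Sigma_S$ has the form $\mu\otimes\pi+\eta$, where $\eta$ is a small vector in the $m_S$-dimensional space $\mathbb R^S\cap\ker M$. It satisfies $\Gamma_\pi(\mu)=P_\mu\eta$. For two such points,

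$$
c_0|\mu-\mu'|\le C|\eta-\eta'|+C|\eta'|\,|\mu-\mu'|.
$$

The last term can be absorbed when $\eta'$ is small. Hence $\Sigma_S$ is locally a Lipschitz image of a subset of $\mathbb R^{m_S}$.

In case (a), $\Gamma_\pi$ is linear, and by Assumption 1 it is injective on vectors with sum zero. So (b) applies.

In case (c), the set $\Sigma_S$ of the new kernel is the fibre over $\lambda$ of

$$
\nu\mapsto\varepsilon^{-1}\big(M\nu-(1-\varepsilon)P_{M\nu}\nu\big).
$$

This is a locally Lipschitz map from a subset of an affine space of dimension $|S|-1$ to an affine space of dimension $n-1$. By Eilenberg's inequality (Federer, 1969, 2.10.25), almost every fibre of such a map has $\sigma$-finite $(|S|-n)$-dimensional Hausdorff measure. ∎

The next lemma describes the trade-off behind the main theorem. The more directions leave the population unchanged, the fewer populations are available.

**Lemma 3 (Trade-off).** Let $p$ be regular and $S$ complete. For $0\le i\le m_S$, the set

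$$
Y_{S,i}=\{M\nu:\ \nu\in\Sigma_S,\ \nu\ge0,\ \dim N_S(M\nu)=i\}
$$

satisfies $\dim_HY_{S,i}\le m_S-i$.

*Proof.* The nonnegative points of $\Sigma_S$ form a compact set. They therefore lie in a relatively open set $\Sigma^\circ\subset\Sigma_S$ of dimension at most $m_S$.

Let $\mu=M\nu\in Y_{S,i}$ with $\nu$ as in the definition. Then $\nu+N_S(\mu)\subset\Sigma_S$, so $\Sigma^\circ$ contains an open piece of this affine space. Choose a coordinate projection $q:\mathbb R^S\to\mathbb R^i$ that is bijective on $N_S(\mu)$. There is a cube $I\subset\mathbb R^i$ with rational vertices such that

$$
\{\mu\}\times I\subset(M,q)(\Sigma^\circ).
$$

For fixed $(q,I)$, the set $Y'$ of all such $\mu$ satisfies $\dim_HY'+i=\dim_H(Y'\times I)\le m_S$. There are only countably many pairs $(q,I)$. ∎

## 4 Exact Recovery

### 4.1 The Feasible Set of $(\mathrm{OPT})_2$

For $j\ge1$, let $\mathcal B_j$ be the set of matrices $G$ for which there are a complete $S$, a nonnegative $\nu\in\Sigma_S$ with $\mu=M\nu$, and a unit vector $\theta$ such that

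$$
\theta^\top F^G_\mu=0\ \text{ on }T_S(\mu),
\qquad
\dim\big(N_S(\mu)\cap\ker F^G_\mu\big)\ge j.
\tag{3}
$$

**Lemma 4 (Exceptional features).** The set $\mathcal B_j$ is closed. It contains every $G$ for which some $\theta\ne0$ has an MFE with $\dim\mathcal F\ge j$.

*Proof.* For fixed $S$, the pair $(\nu,\theta)$ ranges over a compact set. The space $T_S(\mu)$ has constant dimension and so varies continuously. The dimension of a kernel is upper semicontinuous. Hence $\mathcal B_j$ is closed.

Given an MFE, put $\mu=\mu_E$ and $r=(F^G_\mu)^\top\theta$. Take a gap vector $c$ with zero set $S$. By (1), $r$ is orthogonal to $T_S(\mu)$. Every $\nu\in\mathcal F$ satisfies

$$
c\cdot\nu=\rho-r\cdot\nu=\rho-r\cdot\nu_E=0,
$$

so it is supported in $S$. Thus $\nu_E\in\Sigma_S$ and $\mathcal F-\nu_E\subset N_S(\mu)\cap\ker F^G_\mu$. ∎

**Theorem 5 (Exact recovery).** Suppose that Assumptions 1 and 2 hold, $p$ is regular, and $f$ is $\gamma$-Hölder in $\mu$ with $0<\gamma\le1$. Then each $\mathcal B_j$ is empty or satisfies

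$$
\dim_H\mathcal B_j\le kD-j+(n-1)\frac{1-\gamma}{\gamma}.
\tag{4}
$$

Consequently, for all $G$ outside a closed Lebesgue-null set, every MFE of every $\theta\ne0$ satisfies

$$
\dim\mathcal F\le\Big\lfloor(n-1)\frac{1-\gamma}{\gamma}\Big\rfloor .
$$

In particular, if $\gamma>1-1/n$, then $\mathcal B_1$ is null and $\mathcal F=\{\nu_E\}$ whenever $G\notin\mathcal B_1$.

*Proof.* Fix $S$, write $m=m_S$, and fix $i$ with $j\le i\le m$. It is enough to bound the set of $G$ for which (3) holds at some $\mu\in Y:=Y_{S,i}$.

*Step 1: coordinates.* On $Y$, the spaces $N_S(\mu)\subset T_S(\mu)$ are kernels of Lipschitz matrices of constant rank. The orthogonal projections onto them are therefore locally Lipschitz on $Y$. Projecting a basis chosen at one point gives bases at nearby points.

We can thus cover $Y$ by countably many pieces $Y'$, each carrying invertible $D\times D$ matrices $Q_\mu$ with the following properties. Both $Q_\mu$ and $Q_\mu^{-1}$ are Lipschitz in $\mu$, the first $i$ columns span $N_S(\mu)$, and the first $m$ columns span $T_S(\mu)$.

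Let $V$ be the set of $k\times D$ matrices whose first $m$ columns have rank at most $k-1$ and whose first $i$ columns have rank at most $i-j$. Condition (3) implies $W:=F^G_\mu Q_\mu\in V$.

*Step 2: the codimension of $V$.* Stratify $V$ by the rank $s\le\min(k-1,i-j)$ of the first $i$ columns. Prescribing this rank has codimension $(k-s)(i-s)$. Modulo the span of these columns, the next $m-i$ columns form a $(k-s)\times(m-i)$ matrix of rank less than $k-s$. This condition has codimension at least $(m-i)-(k-s)+1$. The total is at least

$$
m-i+1+(k-s)(i-s-1)\ \ge\ m-i+j .
$$

So $V$ is a finite union of manifolds of dimension at most $kD-(m-i)-j$.

*Step 3: varying the population.* We have $G=WQ_\mu^{-1}-F_\mu$. This is a locally Lipschitz function of $W\in V$ and of the point $(\mu,F_\mu)$ on the graph of $F$ over $Y'$. By Lemma 3 and the bound $\dim_HY\le n-1$, the graph has dimension at most

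$$
\frac{\dim_HY}{\gamma}\le m-i+(n-1)\frac{1-\gamma}{\gamma}.
$$

Adding the dimension of $V$ cancels $m-i$ and gives (4).

The right side of (4) is less than $kD$ when $j>(n-1)(1-\gamma)/\gamma$. For $j=1$, this condition is $\gamma>1-1/n$. Lemma 4 now gives the remaining claims. ∎

### 4.2 A Uniform Error Bound

Stack the constraint matrices as $\Psi_\mu=(F^G_\mu;\,P_\mu;\,M)$. The residual of $\nu$ in $(\mathrm{OPT})_2$ is $\Psi_{\mu_E}(\nu-\nu_E)$, which can be computed from the observed statistics.

**Theorem 6 (Error bound).** If $G\notin\mathcal B_1$, there is $\kappa<\infty$ such that

$$
|\nu-\nu_E|\le\kappa\,|\Psi_{\mu_E}(\nu-\nu_E)|
$$

for every $\theta\ne0$, every MFE of $\theta$, and every $\nu\in\mathcal P(\mathcal X\times\mathcal A)$.

*Proof.* Suppose not. Then there are unit vectors $\theta_l$, equilibrium measures $\nu_l$ with marginals $\mu_l$, and probability vectors $\nu_l'\ne\nu_l$ such that

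$$
\Psi_{\mu_l}\delta_l\to0,\qquad \delta_l=\frac{\nu_l'-\nu_l}{|\nu_l'-\nu_l|}.
$$

Take gap vectors $c_l$ as in Lemma 1(b). Along a subsequence, $(\theta_l,\nu_l,\delta_l,c_l)\to(\theta,\nu,\delta,c)$, and the pairs $(\rho_l,v_l)$ converge too. Put $\mu=M\nu$. Then $c$ is a gap vector for $(F^G_\mu)^\top\theta$ at $\mu$. Let $S$ be its zero set.

If $(x,a)\notin S$, then eventually $c_l(x,a)>0$, and hence $\nu_l(x,a)=0$. It follows that $\nu\in\Sigma_S$ and that $\delta\ge0$ outside $S$.

Since $\Psi_\mu\delta=0$, equation (1) gives $c\cdot\delta=0$. Therefore $\delta$ vanishes outside $S$, and it is a unit vector in $N_S(\mu)\cap\ker F^G_\mu$. Equation (1) also gives the first condition in (3). Thus $G\in\mathcal B_1$, a contradiction. ∎

### 4.3 Gradient Descent

Let $\Psi(x,a)$ denote the columns of $\Psi_{\mu_E}$. The dual objective of Alkır and Saldı (2025) and its Boltzmann distribution can be written as

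$$
h(w)=\log\sum_{x,a}\mu_E(x)e^{\langle w,\Psi(x,a)\rangle}-\langle w,\Psi_{\mu_E}\nu_E\rangle,
$$

$$
\nu_w(x,a)\propto\mu_E(x)e^{\langle w,\Psi(x,a)\rangle}.
$$

Their linear convergence rate presupposes a minimiser of $h$. We have $\nabla h(w)=\Psi_{\mu_E}(\nu_w-\nu_E)$, so for $G\notin\mathcal B_1$ a minimiser would satisfy $\nu_w=\nu_E$. Hence there is none if the expert leaves an action unused in a visited state. The algorithm nevertheless finds the expert.

**Corollary 7 (Convergence to the expert).** Let $G\notin\mathcal B_1$, and let $L$ bound the squared norms of the columns of $\Psi_\mu$ for all $\mu$. Put $w_0=0$ and $w_{t+1}=w_t-\eta\nabla h(w_t)$, where $0<\eta\le1/L$. Then for every $\theta\neq0$ and every MFE,

$$
|\nu_{w_t}-\nu_E|\le\kappa\sqrt{\frac{2\log|\mathcal A|}{\eta\,(t+1)}}.
$$

*Proof.* We have $h(0)=\log|\mathcal A|$. Jensen's inequality and $\mu_E(x)\ge\nu_E(x,a)$ give $h\ge0$. The Hessian of $h$ is a covariance matrix lying between $0$ and $LI$, so each step lowers $h$ by at least $\eta|\nabla h(w_t)|^2/2$.

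Also $\nabla h(w_{t+1})=(I-\eta H_t)\nabla h(w_t)$ for an averaged Hessian $H_t$, so the gradient norms do not increase. Therefore $\eta(t+1)|\nabla h(w_t)|^2\le2\log|\mathcal A|$. Apply Theorem 6. ∎

## 5 Sharpness

We use the following fact. For integers $1\le d<e$, there is a $(d/e)$-Hölder map from $[0,1]^d$ onto $[0,1]^e$. For $d=1$ this is the classical space-filling curve. For $d\ge2$ it is the recent solution of a problem of Arnold by Badger and Palmer (2026) and Shchepin (2026, Theorem 1).

**Theorem 8 (Sharpness).** Let $n\ge2$, $k,j\ge1$ and $|\mathcal A|\ge n+k+j-1$. There is a positive kernel, independent of $\mu$, with the following property. Given $f$, let $\mathcal E_j$ be the set of $G$ for which some $\theta\ne0$ has an MFE with $\dim\mathcal F\ge j$.

(a) For some $f$ that is affine in $\mu$, $\dim_H\mathcal E_j=kD-j$.

(b) For some $f$ that is Hölder with exponent $(n-1)/(n-1+j)$, the set $\mathcal E_j$ contains a neighbourhood of $0$.

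*Proof.* Put $d=n-1$ and $m=d+k+j-1$. Label the states $0,\dots,d$, and label $m+1$ of the actions $0,\dots,m$. Choose affinely independent positive probability vectors $q_0,\dots,q_d$, and put $q_a=q_0$ for all other actions. Define

$$
p(\cdot\mid x,a)=q_a,\qquad S=\{(0,a):0\le a\le m\}\cup\{(x,0):x\in\mathcal X\}.
$$

By Lemma 1(a), the coordinates $\delta(0,1),\dots,\delta(0,m)$ identify $T_S$ with $\mathbb R^m$. On $T_S$ we have

$$
M\delta=\sum_{a=1}^d\delta(0,a)(q_a-q_0).
$$

So $M$ has rank $d$ on $T_S$, and $\dim N_S=k+j-1$. The stationary measures whose support is exactly $S$ have marginals filling a nonempty open set $O\subset\mathcal P(\mathcal X)$.

Let $b=(b_k,\dots,b_m):\mathcal P(\mathcal X)\to\mathbb R^{d+j}$ be a map to be chosen below. Define the features

$$
f_1=-\mathbf 1_{S^c}+\sum_{a=k}^mb_a(\mu)\mathbf 1_{(0,a)},
\qquad
f_l=\mathbf 1_{(0,l-1)}\quad(2\le l\le k).
$$

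Take $\theta=(1,\theta')$ and $r=(F_\mu^G)^\top\theta$. Let $R:\mathbb R^D\to\mathbb R^m$ restrict a linear functional to $T_S$ in the coordinates above, and let $G_l$ be the rows of $G$. Then $r\perp T_S$ if and only if

$$
(\theta',b(\mu))+RG_1+\sum_{l\ge2}\theta_lRG_l=0 .
$$

For small $G$, the first $k-1$ equations determine a smooth function $\theta'(G)$ with $\theta'(0)=0$. The remaining equations read $b(\mu)=\tau(G)$, where $\tau$ is smooth and $\tau(0)=0$. The derivative of $\tau$ at $0$ consists of the last $d+j$ coordinates of $-RG_1$, so it is surjective.

Suppose that $G$ is small and $\tau(G)=b(\mu)$ for some $\mu\in O$. Then $r\perp T_S$ and $r=-\mathbf 1_{S^c}+O(|G|)$. By the proof of Lemma 1, $r$ agrees on $S$ with $\rho\mathbf 1+(M-P)^\top v$ for some $(\rho,v)=O(|G|)$. The vector (1) is then zero on $S$ and positive elsewhere.

By Lemma 1(c), a stationary measure with support $S$ and marginal $\mu$ is an equilibrium. Since $\theta^\top F_\mu^G$ vanishes on $N_S$, the matrix $F^G_\mu$ has rank at most $k-1$ there. Its kernel in $N_S$ therefore has dimension at least $j$. The equilibrium measure is positive on $S$, so $\dim\mathcal F\ge j$. We have shown that, near $0$,

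$$
\tau^{-1}(b(O))\subset\mathcal E_j .
$$

For (a), take $b$ affine and injective, with a zero in $O$. Near $0$, the left side is a manifold of codimension $j$. Theorem 5 gives the matching upper bound.

For (b), map a cube in $O$ onto $[-1,1]^{d+j}$ with Hölder exponent $d/(d+j)$. Extend this map to $\mathcal P(\mathcal X)$ by first projecting onto the cube, and call the result $b$. ∎

Taking $j=1$ shows that exact recovery can fail on an open set of perturbations at $\gamma=1-1/n$ itself.

**Proposition 9 (The other hypotheses).** With features affine in $\mu$, exact recovery can fail for all small $G$ in either of the following situations.

(a) The kernel satisfies Assumption 1 but is not regular.

(b) The kernel is independent of $\mu$, and the learner imposes invariance and feature matching but matches only $n-2$ linear statistics of $\mu_E$.

*Proof.* (a) Take $\mathcal X=\mathcal A=\{0,1\}$, $p(\cdot\mid x,a,\mu)=\mu$, $k=1$, $\theta=1$, and $f=(\mu(1)-\frac12)\mathbf 1_{(0,1)}$. Every population is stationary. At $\mu(1)=\frac12+G(0,0)-G(0,1)$, the two actions tie in state $0$. Fix a best action in state $1$. All mixtures in state $0$ then give equilibria with the same statistics.

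(b) Repeat the construction of Theorem 8 with $j=0$ and with $b$ affine and injective, so that $b(O)$ is a neighbourhood of $0\in\mathbb R^d$. Every small $G$ has an equilibrium with support $S$ for which

$$
\dim(T_S\cap\ker F^G_\mu)\ge m-(k-1)=n-1 .
$$

After $n-2$ further linear equations, a nonzero feasible direction remains. ∎

## 6 Compact State and Action Spaces

Let $\mathcal X$ and $\mathcal A$ now be compact metric spaces. Let $p(\cdot\mid x,a)$ be weakly continuous and independent of $\mu$. No ergodicity is assumed. The invariant occupation measures form the compact convex set

$$
K=\Big\{\nu\in\mathcal P(\mathcal X\times\mathcal A):\ \nu^{\mathcal X}=\int p(\cdot\mid x,a)\,d\nu\Big\}.
$$

Fix continuous maps $\psi:\mathcal X\to\mathbb R^d$ and $\varphi:\mathcal X\times\mathcal A\to\mathbb R^q$, and a locally Lipschitz map $U:\mathbb R^d\to\mathbb R^{k\times q}$. For $g\in C(\mathcal X\times\mathcal A;\mathbb R^k)$, consider features with an interaction of finite rank,

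$$
f_g(x,a,\mu)=g(x,a)+U\Big(\int\psi\,d\mu\Big)\varphi(x,a).
\tag{5}
$$

**Definition 3.** A measure $\nu_E\in K$ with state marginal $\mu_E$ is an *equilibrium for $\theta$* if it maximises $\nu\mapsto\int\langle\theta,f_g(\cdot,\cdot,\mu_E)\rangle\,d\nu$ over $K$.

In the finite unichain case this agrees with Definition 1.

The set $K$ can have uncountably many faces, so we cannot treat supports one at a time. We replace Lemma 3 by a statement about convex functions. Its case $J=0$ is a functional form of the estimate of Fu, Pokorný and Rataj (2017). Steps 1 and 2 of the proof adapt the cap covering of Ewald, Larman and Rogers (1970). The addition is that a statistic shared by two subgradients can be recorded without raising the dimension. For this we use a packing form of the section–projection inequality of Rogers and Shephard (1958).

**Lemma 10 (Subgradients with a common statistic).** Let $u_0,u_1:\mathbb R^e\to\mathbb R$ be convex and Lipschitz, and let $J:\mathbb R^e\to\mathbb R^d$ be linear. Then

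$$
Z=\{(\omega,\ \xi_1-\xi_0,\ J\xi_0):\ \xi_0\in\partial u_0(\omega),\ \xi_1\in\partial u_1(\omega),\ J\xi_0=J\xi_1\}
$$

has Hausdorff dimension at most $e$.

*Proof.* We may assume that $\|J\|\le1$ and restrict $\omega$ to a bounded set. Put $u=u_0+u_1+\frac12|\cdot|^2$. For $y\in\mathbb R^e$, let $\omega_y$ minimise $u(\omega)-y\cdot\omega$, and put

$$
\Delta_y(\omega)=u(\omega)-u(\omega_y)-y\cdot(\omega-\omega_y).
$$

If $\ell$ is a Lipschitz constant of $u_0+u_1$, then

$$
\tfrac12|\omega-\omega_y|^2\le\Delta_y(\omega)\le2\ell|\omega-\omega_y|+\tfrac12|\omega-\omega_y|^2 .
\tag{6}
$$

Fix $t\in(0,1)$ and put $s=\sqrt{t/8}$. Define the convex body $E_y=\{\Delta_y\le t\}$ and the norm

$$
\|z\|_y=t^{-1}\max_{\omega,\omega'\in E_y}z\cdot(\omega-\omega').
$$

By (6), the unit ball $B_y$ of this norm contains the Euclidean ball of radius $s$ and lies in the one of radius $\ell+1$. Constants $C$ below do not depend on $t$.

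*Step 1: nearby norms are comparable.* We claim that $\|y'-y\|_y\le\frac12$ implies

$$
\omega_{y'}\in E_y,\qquad |\Delta_{y'}-\Delta_y|\le t/2\ \text{ on }E_y,\qquad
\tfrac23\|\cdot\|_y\le\|\cdot\|_{y'}\le2\|\cdot\|_y .
\tag{7}
$$

The function $\Delta_{y'}-\Delta_y$ is affine and oscillates by at most $t/2$ on $E_y$. Hence $\Delta_{y'}>\Delta_{y'}(\omega_y)$ on $\partial E_y$, and convexity places $\omega_{y'}$ in the interior of $E_y$. The affine function is nonnegative at $\omega_y$ and nonpositive at $\omega_{y'}$. This gives the second assertion.

In particular, $\Delta_{y'}\le3t/2$ on $E_y$ and $\Delta_{y'}\ge t/2$ on $\partial E_y$. By convexity, shrinking $E_y$ towards $\omega_{y'}$ by the factor $2/3$ puts it inside $E_{y'}$. Shrinking $E_{y'}$ towards $\omega_{y'}$ by any factor below $1/2$ gives a connected set that misses $\partial E_y$, and hence lies in $E_y$. These two inclusions give the third assertion.

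*Step 2: a covering of bounded total volume.* To each triple $(\omega,\xi_0,\xi_1)$ in the definition of $Z$, attach $y=\omega+\xi_0+\xi_1$. Then $\omega_y=\omega$, and these points $y$ form a bounded set. Choose a maximal family of triples for which the sets $y+\frac18B_y$ are disjoint. The family is finite, and its sets $B_y$ have total volume at most $C$.

Take any triple $(\omega',\xi_0',\xi_1')$, with attached point $y'$. By maximality, $y'+\frac18B_{y'}$ meets $y+\frac18B_y$ for some chosen triple $(\omega,\xi_0,\xi_1)$. Applying (7) twice through a common point gives $\|\cdot\|_y\le3\|\cdot\|_{y'}$. Thus $\|y'-y\|_y\le\frac38+\frac18=\frac12$. By (6) and (7), $|\omega'-\omega|\le4s$.

For $i=0,1$, consider the two functions

$$
u_i(\cdot)-u_i(\omega)-\xi_i\cdot(\cdot-\omega),
\qquad
u_i(\cdot)-u_i(\omega')-\xi_i'\cdot(\cdot-\omega').
$$

They are nonnegative and are bounded above by $\Delta_y$ and $\Delta_{y'}$ respectively. Their difference is affine with gradient $\xi_i'-\xi_i$, and on $E_y$ it takes values in $[-3t/2,t]$. Hence $\xi_i'-\xi_i\in3B_y$. It follows that

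$$
(\xi_1'-\xi_0',\,J\xi_0')-(\xi_1-\xi_0,\,J\xi_0)\ \in\ (6B_y\cap\ker J)\times J(3B_y).
\tag{8}
$$

*Step 3: section and projection.* Let $I_1$ be a maximal $s$-separated subset of $6B_y\cap\ker J$. Choose $I_2\subset3B_y$ so that $J$ maps it bijectively onto a maximal $s$-separated subset of $J(3B_y)$.

The $|I_1||I_2|$ sums $z_1+z_2$, with $z_1\in I_1$ and $z_2\in I_2$, are $s$-separated. Indeed, two sums with different $z_2$ are separated after applying $J$, and two sums with the same $z_2$ are separated by the choice of $I_1$. The open balls of radius $s/2$ around these sums are disjoint and lie in $10B_y$. Therefore

$$
|I_1||I_2|\le Cs^{-e}\operatorname{vol}(B_y).
$$

By (8), the points of $Z$ assigned to this chosen triple are covered by $|I_1||I_2|$ balls of radius $6s$. Summing over the chosen triples gives a cover by $Cs^{-e}$ such balls. Since $s$ can be arbitrarily small, the lemma follows. ∎

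A Borel subset of a separable Banach space is *Haar null* if some Borel probability measure vanishes on all its translates. Countable unions of Haar null sets are Haar null, and in finite dimensions the notion means Lebesgue null (Christensen, 1972).

**Theorem 11 (Exact recovery on compact spaces).** Let $p$ be weakly continuous and independent of $\mu$, and let the features have the form (5). For every $g$ outside a meagre and Haar null subset of $C(\mathcal X\times\mathcal A;\mathbb R^k)$, the following holds. If $\nu_E$ is an equilibrium for some $\theta\ne0$, and $\nu\in K$ satisfies

$$
\int\psi\,d\nu=\int\psi\,d\nu_E,
\qquad
\int f_g(\cdot,\cdot,\mu_E)\,d\nu=\int f_g(\cdot,\cdot,\mu_E)\,d\nu_E,
$$

then $\nu=\nu_E$.

*Proof.* By adding zero columns to $U$, we may assume that the coordinates of $\psi$ are among those of $\varphi$.

Let $\chi$ range over a countable dense subset of $C(\mathcal X\times\mathcal A)$, and let $a_0<a_1$ be rational. Let $\mathcal B(\chi,a_0,a_1)$ be the set of $g$ for which some unit vector $\theta$ has equilibria $\nu_0,\nu_1$ with equal $\psi$-averages, equal feature averages, and $\int\chi\,d\nu_i=a_i$. Each of these sets is closed, by compactness.

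If the conclusion fails for $g$, then all points of the segment from $\nu_E$ to $\nu$ are equilibria with the same statistics. So $g$ belongs to one of these countably many sets.

Fix a nonempty set $\mathcal B(\chi,a_0,a_1)$ and any $g_0$. Consider

$$
g=g_0+\Xi\varphi+\zeta\chi,\qquad(\Xi,\zeta)\in\mathbb R^{k\times q}\times\mathbb R^k .
$$

We show that the parameters for which $g\in\mathcal B(\chi,a_0,a_1)$ form a Lebesgue-null set. This suffices. The closed set $\mathcal B(\chi,a_0,a_1)$ then has empty interior, and the law of $\Xi\varphi+\zeta\chi$ for Gaussian $(\Xi,\zeta)$ shows that it is Haar null.

On $\mathbb R^{k+q}$, define the convex Lipschitz functions

$$
u_i(\theta,w)=\max\Big\{\int(\theta\cdot g_0+w\cdot\varphi)\,d\nu:\ \nu\in K,\ \int\chi\,d\nu=a_i\Big\}.
$$

Take an exceptional $(\Xi,\zeta)$ with witnesses $\theta,\nu_0,\nu_1$. Let $z$ be the common $\psi$-average, and put

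$$
w=(\Xi+U(z))^\top\theta,\qquad \xi_i=\Big(\int g_0\,d\nu_i,\ \int\varphi\,d\nu_i\Big).
\tag{9}
$$

The reward is $\theta\cdot g_0+w\cdot\varphi+(\theta\cdot\zeta)\chi$. Its last term has a constant integral over the set in the definition of $u_i$. So $\nu_i$ attains that maximum, and $\xi_i\in\partial u_i(\theta,w)$.

Let $J$ select the $\psi$-coordinates, and write $\xi_1-\xi_0=(\delta_g,\delta_\varphi)$. The point $((\theta,w),(\delta_g,\delta_\varphi),z)$ lies in the set $Z$ of Lemma 10, which has dimension at most $k+q$.

Rescale $\theta$ by a positive factor so that one coordinate equals $\pm1$. There are finitely many cases, and we treat $\theta_1=1$. The set $Z$ is invariant under positive scaling of $(\theta,w)$. Hence its slice $Z'=Z\cap\{\theta_1=1\}$ has dimension at most $k+q-1$.

The first equation in (9) determines the first row of $\Xi$ from a point of $Z'$ and the other $k-1$ rows. Equality of the feature averages then gives

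$$
\zeta=-\frac{\delta_g+(\Xi+U(z))\delta_\varphi}{a_1-a_0}.
$$

So the exceptional parameters lie in a locally Lipschitz image of $Z'\times\mathbb R^{(k-1)q}$. Its dimension is at most $kq+k-1$, while the parameter space has dimension $kq+k$. ∎

## 7 Numerical Illustration

Consider the malware model used by Alkır and Saldı (2025). Under action $0$, a healthy agent ($x=0$) becomes infected with probability $0.9$, and an infected agent ($x=1$) stays infected. Action $1$ makes the agent healthy. We add an action $\frac12$ whose transition law is the average of the other two. The cost is

$$
0.3\,x+0.5\,x\mu(1)+0.8\big(a+\varepsilon\mathbf 1_{\{a=1/2\}}\big),\qquad\varepsilon\ge0 .
$$

This model is not unichain, but it belongs to the setting of Section 6. It can also be solved directly.

The policy that repairs exactly when infected is not an equilibrium for these coefficients. At its own population it costs about $0.63$, while never repairing costs about $0.54$. We use the following mixed equilibrium, with actions listed in the order $0,\frac12,1$:

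$$
\mu_E=(0.16,\,0.84),\qquad \pi_E(\cdot\mid0)=(1,0,0),\qquad\pi_E(\cdot\mid1)=\big(\tfrac{29}{35},0,\tfrac6{35}\big).
$$

The flow in each direction is $0.144$, so $\mu_E$ is stationary. With average cost $0.72$ and relative values $(0,0.8)$, the gaps are $(0,\ 0.04+0.8\varepsilon,\ 0.08)$ in state $0$ and $(0,\ 0.8\varepsilon,\ 0)$ in state $1$. So $\pi_E$ is optimal.

At $\varepsilon=0$, every action distribution in state $1$ with mean $6/35$ is feasible. The entropy maximiser is proportional to $(1,z,z^2)$, where $z>0$ solves $58z^2+23z-12=0$. For $\varepsilon>0$ the middle action has a positive gap, and stationarity determines the other two probabilities.

| | $\dim\mathcal F$ | $\pi^*(\cdot\mid1)$ |
|---|---|---|
| $\varepsilon=0$ | $1$ | $(0.721,\ 0.215,\ 0.064)$ |
| any $\varepsilon>0$ | $0$ | $(0.829,\ 0,\ 0.171)$, the expert |

The tie between actions $0$ and $1$ is created by the population and is resolved by observing the population. The entropy acts only on the second tie, which comes from an exact linear relation among the features.

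## 8 Conclusion

For finite unichain games with regular Lipschitz kernels and generic Lipschitz features, the constraints of maximum causal entropy IRL already determine the expert on every visited state. This holds for all nonzero rewards and all equilibria at once, and it persists for Hölder exponents above the sharp threshold $1-1/n$.

These results concern exact equilibria of correctly specified rewards. Hand-designed features can be exceptional, as Section 7 shows, and our proof gives no explicit value for $\kappa$. We have not treated population-dependent kernels on infinite spaces.
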